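# Sharp Capacity Thresholds for Bayesian Variable Fusion and Selection with Nonlocal Priors on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlocal priors are intended to discard redundant models without help from a sparsity prior on the model space. We determine how large a model space they can handle. We study the fusion-pMOM prior of Miyake, Okazaki and Kawano (2026), and an extension of it to all graphs of bounded degree, under a uniform prior on all models and a Gaussian design. Let $H$ be the log number of models, and let $H_0$ be the log number of models on the inactive covariates. Let $\Psi$ be the complexity of the true model plus the scale of the variance prior. When $\Psi\to\infty$, the posterior probability of the true model tends to one if
$$H<\tfrac n2\log n\qquad\text{and}\qquad H_0<\tfrac n2\log\Psi ,$$
and to zero if either inequality is reversed, in each case by a fixed relative margin. For variable selection alone, the threshold is the Shannon capacity $p=\frac n2\log_2\mathrm{SNR}$. No slab in a broad class can pass the first threshold, and one choice of hyperparameter attains it on every graph. On a square grid, ordinary normal and moment slabs fail already when $p$ is of order $\log n$.

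## 1 Introduction

In regression on spectra, genomes or images, the covariates are attached to the vertices of a graph. Many coefficients vanish, and neighboring coefficients are often equal. Variable selection and variable fusion aim to recover these two kinds of structure. The fused lasso (Tibshirani et al., 2005) and the edge penalty of Fan and Guan (2018) are frequentist approaches. Bayesian approaches on graphs include Kim and Gao (2020) and Lee et al. (2021), the latter with posterior contraction rates.

Nonlocal priors (Johnson and Rossell, 2010) vanish wherever a model reduces to a smaller one. Their appeal is that the slab itself enforces parsimony, even under a uniform model prior, which provides no multiplicity correction (Scott and Berger, 2010). Johnson and Rossell (2012) proved selection consistency for product moment (pMOM) priors of order at least two, with $p\le n$ and a well-conditioned design. Standard local priors fail near $p=\sqrt n$; see also Moreno et al. (2015).

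Shin et al. (2018) remarked that a fixed nonlocal scale appeared to give consistency only for $p\le n$. Their results for larger $p$, like those of Cao et al. (2020) and Rossell (2022), exclude large models in advance. Berger et al. (2016) observed that models of dimension above $n$ can take over the posterior under conventional priors. These works leave open how far nonlocality alone can go.

Miyake et al. (2026) introduced the fusion-pMOM slab, which also vanishes when adjacent coefficients coincide. They combined it with a uniform prior on all selection and fusion patterns along a path, and derived rates for fixed $p$. They left open the theory for growing $p$, the extension to graphs, and the choice of hyperparameters. Konrad et al. (2026) give a related use of nonlocal slabs for structural breaks.

This study addresses all three questions. Its contributions are as follows.

1. We find the sharp boundary of posterior consistency, with no restriction on the size of the candidate models. It consists of two thresholds, one for all covariates and one for the inactive ones. Consistency can hold with $p/n\to\infty$ and all hyperparameters fixed.

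2. We extend the slab to every graph of bounded degree, so that it charges a redundant model for the length of its boundary. On grids, this raises the admissible number of covariates from order $\log n$ to order $n\log n$.

3. We prove that no slab in a broad class can handle more than $n^{(1+o(1))n/2}$ equally weighted models, and we give a hyperparameter choice that attains this limit.

A comparison between entropy and channel capacity also underlies the all-or-nothing phenomenon of Reeves et al. (2019). There the truth is drawn from the prior, and the threshold binds every estimator. Here the truth is fixed and simple, and the thresholds mark where interpolating models outweigh it.

Section 2 fixes the setting, and Section 3 defines the prior. Section 4 states the main results, Section 5 gives a consequence for sampling, and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

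### 2.1 Model Setting and Notation

We observe an $n\times p$ matrix $X$ and
$$y=X\theta^*+\sigma_*z,\qquad z\sim \mathrm N(0,I_n),$$
where $z$ is independent of $X$ and $\sigma_*>0$ is fixed. The covariates are the vertices of a graph $G=(V,E)$ whose degrees are at most a fixed $D$. The graph and $\theta^*$ may change with $n$.

The positive constants $c,C$ depend only on quantities declared fixed and may change from line to line. We take $n$ large and write "whp" for "with probability tending to one".

### 2.2 Models on a Graph

A *model* $M$ is a collection of disjoint, nonempty, connected subsets of $V$, called *blocks*. Its parameter space $\Theta_M$ consists of the vectors that are constant on each block and zero elsewhere. We write $u_B$ for the value of $u\in\Theta_M$ on the block $B$.

Let $\partial B$ be the set of edges with exactly one end in $B$. The *cut edges* and the *complexity* of $M$ are
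$$\partial M=\bigcup_{B\in M}\partial B,\qquad b(M)=|M|+|\partial M|.$$

Let $\mathcal M(G)$ be the set of models and put $H=\log|\mathcal M(G)|$. A model is determined by its cut edges and its zero set. Hence $p\log2\le H\le Cp$, and deleting a vertex lowers $H$ by at most $C$. On a path, $|\mathcal M(G)|$ is the Fibonacci number $F_{2p+1}$ (Miyake et al., 2026). In that case $H=2p\log\varphi+O(1)$, where $\varphi=(1+\sqrt5)/2$.

The blocks of the true model $M^*$ are the connected components of the nonzero level sets of $\theta^*$. Put
$$b^*=b(M^*),\qquad V_0=\{i:\theta_i^*=0\},\qquad p_0=|V_0|,\qquad H_0=\log|\mathcal M(G[V_0])|.$$

Call an edge of $\partial M\setminus\partial M^*$ *new*. Let $m_1(M)$ count the new edges inside true blocks. Let $m_0(M)$ count the new edges inside $V_0$ together with the blocks of $M$ contained in $V_0$. The *excess* of $M$ is $m(M)=m_0(M)+m_1(M)$.

The prior is
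$$M\sim\mathrm{Uniform}(\mathcal M(G)),\qquad \sigma^2\sim\mathrm{IG}(\alpha,\psi),\qquad \theta=\sigma u,\qquad u\mid M\sim\pi_M,$$
with $\sigma$ independent of $(M,u)$. Let $\mathrm{BF}_M$ be the Bayes factor of $M$ against $M^*$. Then $P(M^*\mid y)=1/\sum_M\mathrm{BF}_M$.

## 3 Proposed Prior

### 3.1 Slabs That Ignore the Boundary

A general graph can have exponentially many models of dimension one. The following proposition shows that a penalty on dimension of the usual size is then inadequate. Condition A is the design assumption of Section 4.

**Proposition 1.** *Assume Condition A and $\theta^*=0$. Suppose that all one-block models have the same symmetric slab density $g$, with $g(u)\ge c|u|^k$ on $[-1,1]$ for a fixed $k\geq0$. If the number $N$ of connected subsets of $V$ satisfies $N/(np)^{(k+1)/2}\to\infty$, then $P(M^*\mid y)\to0$ in probability. In particular, this happens on a square grid whenever $p\ge C\log n$.*

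The proposition covers normal, Laplace and pMOM slabs. It also covers the literal transfer of the fusion-pMOM prior to a grid, since that prior has no difference factor in a one-block model.

### 3.2 A Fusion-pMOM Slab on Graphs

Put $w_B=\max\{1,|\partial B|/2\}$ and $W_M(u)=\sum_{B\in M}w_Bu_B^2$. We use the density
$$\pi_M(u)=\frac1{\Phi_M}\prod_{B\in M}u_B^2\prod_{ij\in\Lambda_M}(u_i-u_j)^{2r}\,e^{-W_M(u)/2}\tag{1}$$
in the coordinates $(u_B)_{B\in M}$, where $\Phi_M$ is the normalizing constant. We treat two cases.

- **Case P.** The graph is a disjoint union of paths, $r=1$, and $\Lambda_M$ consists of the edges joining two different blocks.
- **Case G.** The graph is any graph of degree at most $D$, $r\ge2$ is a fixed integer, and $\Lambda_M=\partial M$.

In Case P all $w_B$ equal one. On a single path, (1) is then exactly the prior of Miyake et al. (2026). On the graph without edges it is the pMOM prior.

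In Case G every cut edge contributes a vanishing factor. The weights $w_B$ keep the coefficients on a bounded scale however long the boundary is.

## 4 Theoretical Properties

We assume the following for a fixed $\delta\in(0,1)$.

- **A.** The rows of $X$ are independent $\mathrm N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[\delta,1/\delta]$.
- **B.** Every nonzero $|\theta_i^*|$ lies in $[\delta,1/\delta]$, and $|\theta^*_i-\theta^*_j|\ge\delta$ for $ij\in\partial M^*$.
- **C.** The shape $\alpha$ is fixed and $\delta\le\psi=o(n)$. In Case P, $b^*=o(n/\log n)$. In Case G, $b^*\le n^\gamma$ for a fixed $0\le\gamma<(r-1)/(r+2)$.

The number of nonzero coefficients is not restricted directly. For example, $r=5$ allows blocks on a square grid that have area of order $p$ and perimeter of order $\sqrt p$, with $p=O(n\log n)$.

Define
$$\Psi=1+\psi+b^*.$$
Let $\kappa^*=3/2$ in Case P and $\kappa^*=\min\{3/2,\ r-(r+2)\gamma\}$ in Case G. In both cases $\kappa^*>1$.

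We first control the models of moderate excess.

**Proposition 2 (Bayes factors of sparse models).** *Let $p\le n^\kappa$ for a fixed $\kappa\in[1,\kappa^*)$. Let $\mathcal S$ be a nonrandom set of models with $\log|\mathcal S|=o(n)$ and $\max_{M\in\mathcal S}m(M)=o(n)$. Then, for some $c>0$,*
$$\sum_{M\in\mathcal S\setminus\{M^*\}}e^{c\min\{n,\ m(M)\log n\}}\,\mathrm{BF}_M\to0\quad\text{in probability}.$$

In this range of $p$, any failure of consistency must therefore come from large models. To bound their weight from below, call a family of slabs *regular* if it has the following two properties.

- The moments $\mathrm E_{\pi_M}u_i^2$ are bounded uniformly in $i$, $M$ and $n$.
- If $\{i\}$ is a block and all neighbors of $i$ are zero, then $u_i$ is independent of the other coordinates and has density at least $c$ on $[1,2]$.

Products of fixed normal, Laplace, pMOM or exponential moment densities are regular. So is (1), by Lemma 1 below.

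**Proposition 3 (Bayes factors of dense models).** *For every regular family of slabs there is a constant $C$ such that, if $p\ge Cn$, then whp*
$$\log\sum_M\mathrm{BF}_M\ge H-\tfrac n2\log n-C\sqrt{np}.\tag{2}$$
*For the slab (1), if $p_0\ge Cn$ and $p\le n^{3/2}$, then also whp*
$$\log\sum_M\mathrm{BF}_M\ge H_0-\tfrac n2\log\Psi-C\sqrt{np_0}.\tag{3}$$

The main theorem shows that these are the only two obstructions.

**Theorem 1 (Sharp thresholds for posterior consistency).** *Fix $\epsilon\in(0,1)$ and use the slab (1).*

*(i) Suppose that $H\le(1-\epsilon)\frac n2\log n$ and that one of the following holds:*

- *(a) $\Psi\to\infty$ and $H_0\le(1-\epsilon)\frac n2\log\Psi$;*
- *(b) $p_0\le(1-\epsilon)n$.*

*Then $P(M^*\mid y)\to1$ in probability.*

*(ii) If $H\ge(1+\epsilon)\frac n2\log n$, then $P(M^*\mid y)\le e^{-cp}$ whp. This part holds for every regular family of slabs.*

*(iii) If $H_0\ge(1+\epsilon)\frac n2\log\Psi$ and $p_0\ge Cn$, then $P(M^*\mid y)\le e^{-cp_0}$ whp.*

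In (iii), the requirement $p_0\ge Cn$ is automatic when $\Psi\to\infty$. The table lists some special cases. In each row the posterior is consistent below $1-\epsilon$ times the threshold and inconsistent above $1+\epsilon$ times it.

| Setting | Threshold |
|---|---|
| Path, $p_0\le(1-\epsilon)n$ | $p=n\log n/(4\log\varphi)$ |
| Path, $p_0/p\to1$, $\Psi\to\infty$ | $p=n\log\Psi/(4\log\varphi)$ |
| No edges, $\psi$ fixed, $b^*\to\infty$ | $p=\frac n2\log_2\mathrm{SNR}$ |
| Any graph, $\psi=n/\log n$ | $H=\frac n2\log n$ |

Here $\mathrm{SNR}=\theta^{*\top}\Sigma\theta^*/\sigma_*^2$, which is of order $b^*$ when there are no edges. By (ii), no regular slab improves on the last row. When $\Psi$ is bounded and $p_0\ge cp$, the theorem shows that the transition occurs at $p$ of order $n$.

The two thresholds have a simple interpretation. A dense model spreads its predictions over a variance of order $\sigma^2p$, and so it loses about $\frac n2\log(\sigma^2p)$ in log likelihood. It can reduce this loss by lowering $\sigma$. If it keeps the true blocks intact, the prior cost of doing so is of order $\Psi/\sigma^2$, and the best choice is $\sigma^2\asymp\Psi/n$. If it also breaks the true blocks into many pieces, each piece adds to that cost, and lowering $\sigma$ no longer pays.

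The next theorem gives the size of the failure beyond the thresholds.

**Theorem 2 (Posterior probability of the true model).** *For the slab (1) and $p=O(n\log n)$,*
$$-\log P(M^*\mid y)=\max\Big\{0,\ H_0-\tfrac n2\log\Psi,\ H-\tfrac n2\log n\Big\}+o_p(n\log n).$$

## 5 A Consequence for Computation

A sampler that makes local moves need not reveal the failure in Theorem 1.

**Corollary 1.** *Let $p\le n^\kappa$ for a fixed $\kappa<\kappa^*$. Let $(M_t)$ be a Markov chain on models started at $M^*$. Suppose that each step preserves the posterior and changes $m(M)$ by at most a fixed $K$. Then, for every $T_n=e^{o(n)}$,*
$$\max_{t\le T_n}P(M_t\ne M^*\mid X,y)\to0\quad\text{in probability}.$$

Single-site Gibbs updates of the selection and fusion indicators on a path are of this type. In Case P with $n\log n\ll p\le n^{3/2-\epsilon}$, such a run estimates $P(M^*\mid y)$ to be nearly one, while its actual value is at most $e^{-cp}$.

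Proposition 2 also gives a remedy in this range. Consistency is restored by restricting the uniform prior to $b(M)\le\bar b$, for any $b^*\le\bar b=o(n/\log n)$.

## 6 Conclusion

We determined how large a uniformly weighted model space the fusion-pMOM prior can handle. The answer has the same form for selection, for fusion along a path, and for fusion on any graph of bounded degree. The graph enters only through the complexity of the truth and two counts of models. The scale of the variance prior affects the threshold at first order.

Some questions remain. For bounded $\Psi$, we have not found the critical value of $p_0/n$, which lies between one and a constant. The proofs use Gaussian designs and signals bounded away from zero. In Case G we bound the constants $\Phi_M$ but give no efficient way to compute them.

## Appendix A. Proof of Proposition 1

For a connected set $B$, put $x=X1_B$. Given $\sigma$, the Bayes factor of $\{B\}$ against the empty model is, by symmetry of $g$,
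$$\int g(u)\cosh(u\,x^\top y/\sigma)\,e^{-u^2\|x\|^2/2}\,du\ \ge\ c(1+\|x\|^2)^{-(k+1)/2}.$$
The bound is free of $\sigma$, so it holds for $\mathrm{BF}_{\{B\}}$. The average of $\|X1_B\|^2$ over the $N$ sets is $O_p(np)$. Jensen's inequality then gives $\sum_B\mathrm{BF}_{\{B\}}\to\infty$ in probability.

On a square grid, every superset of the union of the first row and the odd columns is connected. Hence $N\ge2^{p/4}$ for large $p$. ∎

## Appendix B. Prior Mass and Counting

Let $\Pi_M$ be the prior of $(\theta,\sigma)$ given $M$, and put $h=\|\theta-\theta^*\|$. With $\phi_v$ denoting the $\mathrm N(0,vI_n)$ density, define
$$L=\frac{\phi_{\sigma^2}(y-X\theta)}{\phi_{\sigma_*^2}(\sigma_*z)},\qquad Z_M(A)=\int_AL\,d\Pi_M,\qquad Z_M=\int L\,d\Pi_M.$$
Then $\mathrm{BF}_M=Z_M/Z_{M^*}$, and $\mathrm EZ_M(A)=\Pi_M(A)$ for nonrandom $A$. We use freely that $\|z\|^2\le2n$ whp.

Write the polynomial in (1) as $\prod_\ell\ell(u)^2$. The *factors* $\ell$ are the forms $u_B$, each listed once, and the forms $u_i-u_j$ for $ij\in\Lambda_M$, each listed $r$ times.

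**Lemma 1.** *For every model, $C^{-b(M)}\le\Phi_M\le C^{b(M)}$ and $\mathrm E_{\pi_M}u_B^2\le C$. Moreover,*
$$\pi_M(u)\le C^{b(M)}e^{-3W_M(u)/8}\prod_\ell\min\{1,\ell(u)^2\}.\tag{4}$$

*Proof.* There are at most $rb(M)$ factors, and $\sum_Bw_B\le b(M)$. If the $u_B$ are independent and uniform on $[-\frac12,\frac12]$, then $\mathrm E\log|\ell(u)|\ge-C$. Jensen's inequality gives the lower bound on $\Phi_M$.

Next, $\sum_\ell\ell(u)^2\le(4r+1)W_M(u)$, and $x\le C\min\{1,x\}e^{x/(32r+8)}$ for $x\ge0$. Applying this to each $\ell(u)^2$ gives (4) and the upper bound on $\Phi_M$.

Given the other coordinates, $x=\sqrt{w_B}\,u_B$ has density proportional to $P(x)^2e^{-x^2/2}$, where $P$ is a polynomial of degree $d\le1+r|\partial B|\le(2r+1)w_B$. The orthonormal Hermite polynomials satisfy $xP_j=\sqrt{j+1}\,P_{j+1}+\sqrt j\,P_{j-1}$. Hence $\|xP\|\le2\sqrt{d+1}\,\|P\|$ in Gaussian $L^2$, and $\mathrm Eu_B^2\le4(d+1)/w_B\le C$. ∎

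**Lemma 2.** *We have $b(M)\le b^*+2m(M)$, and at most $2^{b^*}(Cp/m)^m$ models have excess $m$.*

*Suppose that $p=O(n\log n)$, and put $\bar m=n/\sqrt{\log n}$. Then at most $e^{H_0+o(n)}$ models have $m_1\le\bar m$. Among these, at most $e^{o(n)}(Cp_0/m_0)^{m_0}$ have a given value of $m_0$.*

Powers with exponent zero are read as one.

*Proof.* The $m_1$ new edges divide the true blocks into at most $|M^*|+m_1$ pieces. Every block of $M$ not contained in $V_0$ contains such a piece. This proves the bound on $b(M)$.

A model is determined by the following data:

1. its $m_1$ new edges inside true blocks;
2. which edges of $\partial M^*$ it cuts and which pieces it sets to zero, giving at most $2^{b^*+m_1}$ choices;
3. its new edges inside $V_0$ and the smallest vertex of each of its blocks in $V_0$, giving at most $\binom{(D+1)p_0}{m_0}$ choices.

The third item can be replaced by the cut edges and the zero set inside $V_0$. These describe a model on $G[V_0]$, so there are at most $e^{H_0}$ choices. The claims follow from Vandermonde's identity and $\sum_{j\le k}\binom Nj\le(eN/k)^k$, since $\bar m\log\log n=o(n)$. ∎

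The next lemma is the source of both thresholds.

**Lemma 3.** *If $m=m(M)\ge1$ and $t>0$, then*
$$\Pi_M(h^2\le t\sigma^2)\le C^{b^*+m}\Big(\frac tm\Big)^{m/3},\qquad \Pi_M(h^2\le t)\le C^{b^*+m}\Big(\frac t{\Psi+m_1}\Big)^{m/3}.$$

*Proof.* Consider $m$ linear forms $f$: the difference across each new edge, and one coordinate of each block contained in $V_0$. They vanish at $\theta^*$, so $\sum_ff(u)^2\le(2D+1)h^2/\sigma^2$. On $\Theta_M$ each $f$ equals a factor up to sign, and no factor is needed more than three times. By the inequality of arithmetic and geometric means,
$$\prod_\ell\min\{1,\ell(u)^2\}\le\prod_f|f(u)|^{2/3}\le\Big(\frac{Ch^2}{m\sigma^2}\Big)^{m/3}.$$
Put $S=\psi+W_M(\theta)$. We have $\int e^{-W_M(u)/4}du\le C^{|M|}$, and the prior mean of $e^{\psi/(8\sigma^2)}$ is $(8/7)^\alpha$. Thus (4) gives, for every set $A$,
$$\Pi_M(A)\le C^{b^*+m}\sup_Ae^{-S/(8\sigma^2)}\Big(\frac{h^2}{m\sigma^2}\Big)^{m/3}\le C^{b^*+m}\sup_A\Big(\frac{h^2}S\Big)^{m/3},\tag{5}$$
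where the last step maximizes over $\sigma$. The first claim follows from the middle expression.

For the second claim, we show that on $\Theta_M$
$$S\ge c(\Psi+m_1)-Ch^2.\tag{6}$$
Call a vertex $i$ good if $|\theta_i-\theta_i^*|<\delta/2$. All but $Ch^2$ vertices are good. Take an edge with two good ends that either lies in $\partial M^*$ or is counted by $m_1$. It is cut by $M$, and one of its ends has $|\theta_i|\ge\delta/2$. Therefore
$$W_M(\theta)\ge\tfrac12\sum_{ij\in\partial M}(\theta_i^2+\theta_j^2)\ge c(|\partial M^*|+m_1)-Ch^2.$$
Let $k$ true blocks be entire components of $G$. Each one that contains a good vertex contributes at least $\delta^2/4$ to $W_M(\theta)$, so $W_M(\theta)\ge ck-Ch^2$. Since $b^*\le3|\partial M^*|+k$ and $\psi\ge\delta$, we obtain (6).

If $t/(\Psi+m_1)$ is below a small constant, (5) and (6) give the second claim. Otherwise the claim is trivial for large $C$. ∎

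We record two further facts. First, let $Q=\{\theta\in\Theta_{M^*}:\|\theta-\theta^*\|_\infty\le n^{-2}\}$ and suppose $p\le n^{3/2}$. Whp $\|X\|_F^2\le Cnp$. Together with Condition B and Lemma 1, this gives, for bounded $\sigma$,
$$\sup_{\theta\in Q}\|X(\theta-\theta^*)\|\le C,\qquad \pi_{M^*}(\sigma u\in Q)\ge e^{-Cb^*(\log n+\sigma^{-2})}.\tag{7}$$
Integrating over $Q$ and $1\le\sigma^2/\sigma_*^2\le1+1/n$ yields, whp,
$$Z_{M^*}\ge e^{-C(\sqrt n+\psi+b^*\log n)}=e^{-o(n)}.\tag{8}$$

Second, the singular values of an $n\times d$ standard Gaussian matrix with $d\le n$ lie within $\sqrt d+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take any nonrandom family of $e^{o(n)}$ subspaces of $\mathbb R^p$, each of dimension less than $d$. A union bound shows that whp, for all $t\in\mathbb R$ and all $x$ in any of these subspaces with $(t,x)\neq0$,
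$$\left|\frac{\|tz-Xx\|}{\sqrt{n(t^2+x^\top\Sigma x)}}-1\right|\le\sqrt{d/n}+o(1).\tag{9}$$

## Appendix C. Proof of Proposition 2

### C.1 Localization

Fix $\lambda\in(2/3,1)$ with $\lambda\kappa^*>\kappa$. Then fix a sufficiently small $\tau\in(0,\delta/2)$ with $\lambda<1-8\tau$.

We work on the event where (8) holds and (9) holds for all spaces $\Theta_M+\Theta_{M^*}$ with $M\in\mathcal S$. These have dimension $o(n)$. Put $s^2=\sigma_*^2+(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)$. Uniformly over these spaces,
$$\frac2n\log L=1+o(1)-\log\frac{\sigma^2}{\sigma_*^2}-(1+o(1))\frac{s^2}{\sigma^2}.$$
Hence $L\le e^{-cn}$ outside $\mathcal N=\{h\le\tau,\ |\sigma/\sigma_*-1|\le\tau\}$. By (8),
$$\sum_{M\in\mathcal S}Z_M(\mathcal N^c)/Z_{M^*}\le e^{-cn}.\tag{10}$$

If $\theta^*\notin\Theta_M$, Condition B gives $h\ge\delta/\sqrt2$ on $\Theta_M$, so $Z_M(\mathcal N)=0$. It remains to treat the *redundant* models, those with $\theta^*\in\Theta_M$ and $M\ne M^*$.

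### C.2 Comparison of Normalizing Constants

Fix a redundant model $M$ with excess $m\ge1$. Every true block is a union of blocks of $M$, and the other blocks of $M$ lie in $V_0$. For $B\in M$ define
$$o_B=|\partial B\cap\partial M^*|,\qquad g_B=1+|\partial B|-o_B,\qquad q_B=\frac{g_B}{|B|},\qquad \eta_B=\frac{g_B}{(g_B+o_B)\log n}.$$
Each piece of a divided true block meets a new edge, so $\sum_{B\in M\setminus M^*}g_B\le4m$.

In each true block $T$, choose a block $B_T\in M$ with the smallest $q_B$. Call the other blocks of $M$ *extra*. There are at most $m$ of them. The factors of $M$ are of three kinds.

- *Inherited:* the forms $u_{B_T}$ and the factors of edges in $\Lambda_{M^*}$. On $\Theta_{M^*}$ these are exactly the factors of $M^*$.
- *Null:* the forms $u_B$ with $B\subset V_0$ and the factors of new edges. There are at most $rm$, and they vanish on $\Theta_{M^*}$.
- *Surplus:* the forms $u_B$ for extra blocks inside true blocks and, in Case P, the factors of edges joining a true block to a block in $V_0$. There are at most $2m$.

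To each null or surplus factor $\ell$, attach an extra block $B(\ell)$ that occurs in it. For a null factor, take one with the largest $q_B$ among all blocks occurring in it. The choice of $B_T$ makes this possible.

**Lemma 4.**
$$\frac{\Phi_M}{\Phi_{M^*}}\ge C^{-m}\prod_{B\text{ extra}}\eta_B\prod_{\ell\text{ null or surplus}}\eta_{B(\ell)}^2.$$

The bound has no loss exponential in $b^*$, which is what allows the true model to grow.

*Proof.* For $0<\eta\le1$, consider the probability density
$$\nu_\eta(x)=\frac{2\eta(2+\eta)}{\pi(x^2+\eta^2)(x^2+4)}=\frac{2k_\eta(x)-\eta k_2(x)}{2-\eta},$$
where $k_s$ is the Cauchy density with scale $s$. It is symmetric, is bounded by $1/\eta$, and has variance $2\eta$. The Poisson formula $\int\log|a+x|\,k_s(x)\,dx=\log|a+\mathrm is|$ gives, for real $a$,
$$\int\log|a+x|\,\nu_\eta(x)\,dx\ge\log\max\{|a|,\eta\}-\eta\log(2/\eta).\tag{11}$$

Write $u=v+\sum_{B\text{ extra}}\xi_B1_B$ with $v\in\Theta_{M^*}$. This change of coordinates has Jacobian one. Draw $v\sim\pi_{M^*}$ and $\xi_B\sim\nu_{\eta_B}$ independently, and put $f_M=\Phi_M\pi_M$. By Jensen's inequality,
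$$\log\frac{\Phi_M}{\Phi_{M^*}}\ge\mathrm E\log\frac{f_M(u)}{f_{M^*}(v)}+\sum_{B\text{ extra}}\log\eta_B.$$

By (11), each null or surplus factor has $\mathrm E\log|\ell(u)|\ge\log\eta_{B(\ell)}-C$.

For an inherited factor, apply (11) once for each $\xi_B$ that it contains. Since $\eta_B\ge n^{-2}$,
$$\sum_{\ell\text{ inherited}}\mathrm E\log\frac{|\ell(u)|}{|\ell(v)|}\ge-r\sum_{B\text{ extra}}o_B\eta_B\log(2/\eta_B)\ge-Cm.$$

Finally, a divided true block $T$ satisfies $0\le\sum_{B\subset T}w_B-w_T\le\sum_{B\subset T}g_B$. Also $w_B\eta_B\le g_B$. Lemma 1 therefore gives
$$\mathrm E[W_M(u)-W_{M^*}(v)]=\sum_T\Big(\sum_{B\subset T}w_B-w_T\Big)\mathrm Ev_T^2+2\sum_{B\text{ extra}}w_B\eta_B\le Cm.$$
Adding the three estimates proves the lemma. ∎

### C.3 The Bayes Factor of One Redundant Model

Let $M\in\mathcal S$ be redundant. Fix $\sigma$ with $|\sigma/\sigma_*-1|\le\tau$, and put $u^*=\theta^*/\sigma$. Define
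$$F(u)=e^{-W_M(u)/2}\prod_{\ell\text{ not null}}\ell(u)^2,\qquad \mathcal U=\{u\in\Theta_M:\|u-u^*\|\le\delta/(4\sigma)\}.$$
On $\mathcal U$ the coordinates are bounded, and the factors in $F$ are bounded away from zero. Hence $|\partial\log F/\partial u_B|\le C(1+|\partial B|)$. Since $1+|\partial B|\le(D+1)|B|$, the Cauchy–Schwarz inequality shows that $\log F$ is Lipschitz on $\mathcal U$ with constant $C\sqrt{b(M)}\le C\sqrt n$.

Moreover, $F(v)\le C^m\Phi_{M^*}\pi_{M^*}(v)$ on $\mathcal U\cap\Theta_{M^*}$. Indeed, $W_M\ge W_{M^*}$ there, and the surplus factors are bounded.

Now decompose $u=v+x$ with $v\in\Theta_{M^*}$ and $Xx\perp X\Theta_{M^*}$. By (9), $\|v-u^*\|\le C\|u-u^*\|$, with $C$ independent of $\tau$. For small $\tau$, both $u$ and $v$ thus lie in $\mathcal U$ whenever $h\le\tau$. Using $\|Xx\|^2\ge cn\|x\|^2$, we obtain
$$F(u)\le F(v)e^{C\sqrt n\|x\|}\le C^m\Phi_{M^*}\pi_{M^*}(v)\,e^{\tau\|Xx\|^2}.\tag{12}$$

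A null factor satisfies $\ell(u)=\ell(x)$, and each block $B$ occurs in at most $rg_B$ null factors. The choice of $B(\ell)$ gives
$$\sum_{\ell\text{ null}}\frac{\ell(x)^2}{q_{B(\ell)}}\le2r\sum_B\frac{g_Bx_B^2}{q_B}=2r\|x\|^2.$$
Apply $a\le e^{ta}/t$ with $a=n\ell(x)^2/q_{B(\ell)}$ and a small fixed $t$. Then
$$\prod_{\ell\text{ null}}\ell(u)^2\le C^me^{\tau\|Xx\|^2}\prod_{\ell\text{ null}}\frac{q_{B(\ell)}}n.\tag{13}$$

Let $\chi_M$ be the squared norm of the projection of $z$ onto the orthogonal complement of $X\Theta_{M^*}$ in $X\Theta_M$. Given $X$, it is chi-squared with at most $m$ degrees of freedom. We have
$$\|y/\sigma-Xu\|^2=\|y/\sigma-Xv\|^2-2(\sigma_*/\sigma)z^\top Xx+\|Xx\|^2,$$
and completing the square gives
$$\frac{\sigma_*}\sigma z^\top Xx-\Big(\frac12-3\tau\Big)\|Xx\|^2\le\frac{\chi_M}{2(1-8\tau)}.\tag{14}$$

After (12)–(14), a factor $e^{-\tau\|Xx\|^2}$ remains to be integrated over $x$. Parametrize $x$ by the coordinates $(\xi_B)$ of its class in $\Theta_M/\Theta_{M^*}$, so that $du=dv\,d\xi$. By the Schur complement formula, the quadratic form $\mathrm{dist}(x,\Theta_{M^*})^2$ in $\xi$ has determinant
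$$\frac{\prod_{B\in M}|B|}{\prod_{T\in M^*}|T|}\ge e^{-4m}\prod_{B\text{ extra}}|B|.$$
The inequality uses $|T|/|B_T|\le\sum_{B\subset T}g_B$ for each divided $T$, which follows from the minimality of $q_{B_T}$. Consequently
$$\int e^{-\tau\|Xx\|^2}d\xi\le C^m\prod_{B\text{ extra}}(q_B/n)^{1/2}.$$

The remaining integral over $v$ and $\sigma$ is at most $Z_{M^*}$. Put $\rho_B=q_B/(n\eta_B^2)$. Lemma 4 now gives
$$\frac{Z_M(\mathcal N)}{Z_{M^*}}\le C^m\omega_M\exp\frac{\chi_M}{2(1-8\tau)},\tag{15}$$
where
$$\omega_M=\prod_{B\text{ extra}}\rho_B^{1/2}\prod_{\ell\text{ null}}\rho_{B(\ell)}\prod_{\ell\text{ surplus}}\eta_{B(\ell)}^{-2}.$$

### C.4 Summation

We use the standard fractional moment bound $(\sum a_j)^\lambda\le\sum a_j^\lambda$. Since $\lambda<1-8\tau$, the exponential in (15) has $\lambda$-th moment at most $C^m$. By (10) and Markov's inequality, it suffices to show that, for small $c>0$,
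$$R:=\sum_{M\text{ redundant}}(Cn^c)^{m(M)}\omega_M^\lambda\to0.$$

*Case P.* Here $\eta_B\ge1/(3\log n)$ and $\rho_B\le9(\log n)^2/(n|B|)\le1$. A redundant model is specified by its new edges inside true blocks and its intervals inside $V_0$. Its excess is at most three times the number of these objects.

Up to a power of $\log n$, each such edge contributes $n^{-3/2}$ to $\omega_M$, and each interval of length $j$ contributes $(nj)^{-3/2}$. There are at most $p$ intervals of each length. Hence
$$\log(1+R)\le(\log n)^Cn^{3c}\,p\,n^{-3\lambda/2}\sum_{j\ge1}j^{-3\lambda/2}\to0.$$

*Case G.* Here $\eta_B^{-1}\le(1+o_B)\log n$ and $\rho_B\le(D+1)(1+o_B)(\log n)^2/n\le1$, with $o_B\le n^\gamma$. Suppose that $M$ has $k$ new edges, and that $j$ of its blocks are entire components of $G[V_0]$. Every other block in $V_0$ meets a new edge. Thus $m\le3k+j$, and these edges and components determine $M$ up to $4^k$ choices.

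Each new edge carries $r$ null factors, and there are at most $k$ surplus factors. Up to a power of $\log n$, each new edge therefore contributes $n^{-r(1-\gamma)+2\gamma}\le n^{-\kappa^*}$ to $\omega_M$. Each of the $j$ components $B$ contributes $((1+o_B)/n)^{3/2}$. The sum of $o_B$ over all components of $G[V_0]$ is at most $n^\gamma$, and $3\lambda/2>1$. Hence
$$\log(1+R)\le(\log n)^Cn^{3c}\big(p\,n^{-\lambda\kappa^*}+n^{-3\lambda(1-\gamma)/2}\big)\to0.\qquad∎$$

## Appendix D. Proof of Proposition 3

For $U\subset V$, let $\mathcal M_U$ be the set of models whose blocks lie in $U$. The following lemma reserves a small set of isolated coefficients and uses them to fit whatever residual the other coefficients leave.

**Lemma 5.** *Fix a regular family of slabs and $A>0$. There is a constant $C$ with the following property. If $U$ is nonrandom and $N=|U|\ge Cn$, then whp, simultaneously for all $a\in\mathbb R^n$ with $\|a\|^2\le AnN$,*
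$$\sum_{M\in\mathcal M_U}\pi_M(\|a-Xu\|^2\le n)\ge|\mathcal M_U|\,n^{-n/2}e^{-C\sqrt{nN}}.$$

*Proof.* Put $J=\lceil K\sqrt{nN}\rceil$, where $K$ is a large constant. If $N/n$ is large enough, then $Kn\le J\le N/(D+1)$. So $U$ contains a set $I$ of $J$ pairwise nonadjacent vertices.

Let $\mathcal M'$ consist of the models in $\mathcal M_U$ in which every $i\in I$ is a singleton block and all its neighbors are zero. These correspond to the models on $U$ with $I$ and its neighbors deleted. Hence $|\mathcal M'|\ge e^{-CJ}|\mathcal M_U|$.

Draw $M$ uniformly from $\mathcal M'$, and then draw $u\sim\pi_M$. Let $u'$ be $u$ with the coordinates in $I$ set to zero. The matrix $\Gamma=\mathrm E\,u'u'^\top$ has trace at most $CN$. Over the law of $X$, the variable $\mathrm{tr}(X\Gamma X^\top)$ has mean at most $CnN$ and variance at most $CnN^2$. Thus, whp in $X$,
$$P_{M,u'}(\|Xu'\|^2\le CnN)\ge\tfrac12.\tag{16}$$
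Also whp, $\|X1_I\|^2\le CnJ$ and $\|X_I\|_{\mathrm{op}}\le C\sqrt J$, where $X_I$ denotes the columns in $I$.

We next show that whp
$$X_I[-1,1]^I\supset\{x\in\mathbb R^n:\|x\|\le cJ\},\tag{17}$$
a standard inclusion of the type due to Kashin (1977). For a fixed unit vector $v$, the variable $\|X_I^\top v\|_1$ has mean at least $3cJ$. It is a $C\sqrt J$-Lipschitz function of a standard Gaussian vector, so it exceeds $2cJ$ except with probability $e^{-c'J}$. The map $v\mapsto\|X_I^\top v\|_1$ is $CJ$-Lipschitz. A net of size $e^{Cn}$ therefore gives $\|X_I^\top v\|_1\ge cJ$ for all unit $v$, provided that $K$ is large. Comparing support functions yields (17).

Fix $(M,u')$ in the event in (16). The vector $a-Xu'-\frac32X1_I$ has norm at most $C\sqrt{nN}$, with $C$ independent of $K$. By (17), for large $K$ it equals $X_I\xi^0$ for some $\xi^0$ with $\|\xi^0\|_\infty\le\frac14$.

Let $\zeta,\zeta'$ be independent and uniform on $[-\frac18,\frac18]^I$. With probability at least $\frac12$, the vector $X_I\zeta$ lies in a ball of radius $C\sqrt{nJ}$. Partition this ball into at most $(CJ)^{n/2}$ cells of diameter at most $\sqrt n$. By the Cauchy–Schwarz inequality, $X_I\zeta$ and $X_I\zeta'$ fall in the same cell with probability at least $\frac14(CJ)^{-n/2}$. The density of $\zeta-\zeta'$ is at most $4^J$, so
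$$\mathrm{vol}\big\{\xi\in[-\tfrac14,\tfrac14]^I:\|X_I\xi\|^2\le n\big\}\ge4^{-J-1}(CJ)^{-n/2}.$$

The translate of this set by $\frac32\mathbf 1+\xi^0$ lies in $[1,2]^I$. There the conditional density of $u_I$ is at least $c^J$, and every $u_I$ in the translate gives $\|a-Xu\|^2\le n$. Since $(CJ)^{n/2}\le n^{n/2}e^{CJ}$, the lemma follows. ∎

Because $\mathrm EZ_{M^*}=1$, we have $Z_{M^*}\le e^n$ whp. It is therefore enough to prove (2) and (3) for $\sum_MZ_M$. We use two observations.

- If $\|y/\sigma-Xu\|^2\le n$, then $L\ge\sigma^{-n}e^{-Cn}$.
- Since $\psi/\sigma^2$ has a fixed gamma distribution, the events $\sigma^2\in[1,2]$ and $\sigma^2\in[\Psi/n,2\Psi/n]$ both have prior probability at least $e^{-Cn}$.

For (2), restrict to $\sigma^2\in[1,2]$ and apply Lemma 5 with $U=V$ and $a=y/\sigma$. This is allowed because $\|y\|^2\le Cnp$ whp.

For (3), let $U$ consist of the vertices of $V_0$ that have no neighbor outside $V_0$. Then $|U|\ge p_0-b^*$ and $\log|\mathcal M_U|\ge H_0-Cb^*$. For $M\in\mathcal M_U$, no edge joins a block of $M$ to a true block. The slab of the model $M^*\cup M$ is therefore $\pi_{M^*}\otimes\pi_M$.

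Restrict to $\sigma^2\in[\Psi/n,2\Psi/n]$, and restrict the part $\theta'$ of $\theta$ on the true blocks to $Q$. Since $b^*/\sigma^2\le n$, (7) shows that these restrictions have prior probability at least $e^{-Cn}$. It also shows that $a=(y-X\theta')/\sigma$ satisfies $\|a\|^2\le Cn^2\le Cn|U|$. Lemma 5 gives
$$\sum_MZ_M\ge e^{-Cn}\,(n/\Psi)^{n/2}\,e^{H_0}\,n^{-n/2}\,e^{-C\sqrt{np_0}},$$
which proves (3). ∎

## Appendix E. Proofs of the Main Results

### E.1 Proof of Theorem 1

Under (ii), we have $H-\frac n2\log n\ge\frac\epsilon{1+\epsilon}H\ge cp$ and $p/n\to\infty$. The claim follows from (2). Part (iii) follows from (3) in the same way when $p\le n^{3/2}$, and from (ii) otherwise.

We turn to (i), where $p=O(n\log n)$. Averaging over $X$ with $z$ fixed is a Gaussian convolution. With $s^2=\sigma^2+(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)$ and $\|z\|^2\le2n$, it gives
$$\mathrm E[L\mid z]=\frac{\phi_{s^2}(\sigma_*z)}{\phi_{\sigma_*^2}(\sigma_*z)}\le(C/h^2)^{n/2}.$$
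Split each $Z_M$ at $h^2=t$ and apply Markov's inequality to both parts. For any nonrandom set $\mathcal A$ of models,
$$\sum_{M\in\mathcal A}Z_M=O_p\Big(\sum_{M\in\mathcal A}\Pi_M(h^2\le t)+|\mathcal A|(C/t)^{n/2}\Big).\tag{18}$$

**Step 1: many new edges in the true blocks.** Let $\mathcal A_1=\{m_1>\bar m\}$ and $t=n^{1-\epsilon/2}$. By Lemmas 2 and 3, the first sum on the right of (18) is at most
$$C^{b^*}\sum_{m>\bar m}\big\{(\log n)^Cn^{-\epsilon/6}\big\}^m\le e^{-n}.$$
Hence
$$\sum_{\mathcal A_1}Z_M=O_p\Big(e^{-n}+\exp\big\{H-(1-\tfrac\epsilon2)\tfrac n2\log n+Cn\big\}\Big).\tag{19}$$
This used only $p=O(n\log n)$. Under the hypothesis on $H$, the right side is $O_p(e^{-n})$.

**Step 2a: large excess on the inactive covariates, under (a).** Here $\Psi\to\infty$ and $p_0=O(n\log\Psi)$. Put
$$\bar m_0=n/\sqrt{\log\Psi},\qquad \mathcal A_2=\{m_1\le\bar m,\ m_0>\bar m_0\},\qquad t=\Psi^{1-\epsilon/2}.$$
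By Lemmas 2 and 3, the first sum in (18) is at most
$$e^{o(n)}\sum_{m_0>\bar m_0}\big\{(\log\Psi)^C\Psi^{-\epsilon/6}\big\}^{m_0}\le e^{-n}.$$
Since $|\mathcal A_2|\le e^{H_0+o(n)}$,
$$\sum_{\mathcal A_2}Z_M=O_p\Big(e^{-n}+\exp\big\{H_0-(1-\tfrac\epsilon2)\tfrac n2\log\Psi+Cn\big\}\Big).\tag{20}$$
Under (a), this is $O_p(e^{-n})$.

**Step 2b: the same models, under (b).** Define $\mathcal A_2$ with $\bar m_0=\bar m$. By Lemma 2 and the first bound of Lemma 3,
$$\mathrm E\sum_{\mathcal A_2}Z_M(h^2\le\sqrt n\,\sigma^2)\le C^{b^*}\sum_{m>\bar m}\big\{(\log n)^Cn^{-1/6}\big\}^m\le e^{-n}.$$

For each choice of at most $\bar m$ edges inside the true blocks, consider the vectors that are constant on the resulting pieces and arbitrary on $V_0$. This gives $e^{o(n)}$ subspaces of dimension at most $(1-\epsilon)n+o(n)$. They cover all differences $\theta-\theta^*$ with $\theta\in\Theta_M$ and $M\in\mathcal A_2$. By (9), whp $\|y-X\theta\|^2\ge cn(1+h^2)$ for all such $\theta$. Hence
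$$L\le(\sigma_*/\sigma)^ne^{\,n-cn(1+h^2)/\sigma^2}\le e^{Cn-cnh^2/\sigma^2}.$$
The region $h^2>\sqrt n\,\sigma^2$ thus contributes at most $e^{H+Cn-cn^{3/2}}$. Again $\sum_{\mathcal A_2}Z_M=O_p(e^{-n})$.

**Step 3: the remaining models.** By (8), the Bayes factors of $\mathcal A_1\cup\mathcal A_2$ sum to $o_p(1)$. The remaining set is $\mathcal S=\{m_1\le\bar m,\ m_0\le\bar m_0\}$. Its models have excess $o(n)$, and Lemma 2 gives $\log|\mathcal S|=o(n)$ under either (a) or (b). Proposition 2 applies with any $\kappa\in(1,\kappa^*)$ and completes the proof. ∎

### E.2 Proof of Theorem 2

We have $-\log P(M^*\mid y)=\log\sum_M\mathrm{BF}_M\ge0$. The lower bound follows from Proposition 3, since $\sqrt{np}=o(n\log n)$. If $p<Cn$ or $p_0<Cn$, the corresponding term of the maximum is at most $Cn$ and needs no proof.

For the upper bound, fix $\epsilon\in(0,1)$. The models in $\mathcal A_1$ are covered by (19). For the others, we separate two subsequences.

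- If $\Psi\le n^\epsilon$, the sum of their $Z_M$ has mean at most $e^{H_0+o(n)}$, and $H_0\le H_0-\frac n2\log\Psi+\epsilon n\log n$.
- If $\Psi>n^\epsilon$, then $p_0=O(n\log\Psi)$, so (20) applies. The set $\mathcal S$ of Step 3 contributes $e^{o(n)}$ in mean.

With (8), these bounds show that whp $\log\sum_M\mathrm{BF}_M$ exceeds the stated maximum by at most $2\epsilon n\log n$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### E.3 Proof of Corollary 1

The point mass at $M^*$ is at most the posterior divided by $P(M^*\mid y)$. Each step preserves this inequality. Hence $P(M_t=M\mid X,y)\le\mathrm{BF}_M$ for all $t$ and $M$.

We may assume $T_n\ge3$. Put $k_n=\sqrt{n\log T_n}/\log n$ and $\mathcal S=\{m(M)\le k_n+K\}$. Then $k_n\log n=o(n)$ and $\log T_n=o(k_n\log n)$. By Lemma 2, $\log|\mathcal S|=o(n)$.

To leave $\mathcal S$, the chain must first visit a model of $\mathcal S$ with excess above $k_n$. For $t\le T_n$,
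$$P(M_t\ne M^*\mid X,y)\le\sum_{M\in\mathcal S\setminus\{M^*\}}\mathrm{BF}_M+T_n\sum_{M\in\mathcal S,\ m(M)>k_n}\mathrm{BF}_M.$$
Both terms tend to zero in probability by Proposition 2. ∎
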